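# How Long Must a Multi-Environment Meta-Learner Explore in Stochastic Linear Bandits?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study meta-learning in linear bandits whose tasks come from $m$ environments. The MEML-OFUL algorithm of Moradipari et al. [1] trains on tasks with labeled environments, and then classifies a new task by exploring at random for $T_0$ rounds. We determine, up to universal constants, the shortest exploration phase with which any learner can classify the task with error probability $\delta$. We assume that the decision set is the unit ball in dimension $d\gtrsim\log(m/\delta)$, that the separation $\gamma$ is at most twice the noise level $R$, and that each environment supplies at least two labeled tasks. For fixed $\delta$ and small variance within environments, the answer is simple. With $n$ training rounds per environment, put $r=\min\{d,\,n\gamma^2/(dR^2)\}$. Classification becomes possible when $r$ is of order $\log m$, and from there on the optimal length is
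$$\Theta\Big(\frac{dR^2}{\gamma^2}\log\Big(1+\frac mr\Big)\Big).$$
Hence exploration that ignores the training data is optimal up to constants, until every environment has received $m^{1-o(1)}$ times the training that classification requires. The lower bound allows both training and exploration to be fully adaptive. We also construct a family of bandits whose minimax transfer regret follows the same logarithmic law.

## I. Introduction

Linear bandits model a system that learns a user's preferences from noisy responses to its own actions. A system that has served many users can start each new task from what it learned before. Cella et al. [2] formalized this for tasks drawn from one distribution. Moradipari et al. [1] extended the model to populations made of several distinct groups, called environments.

The algorithm of [1] uses two resources. The first is a collection of training tasks with labeled environments. The second is an exploration phase of $T_0$ rounds, which classifies the new task and adds $2T_0$ to the regret bound. The analysis is written for two environments, and the exploratory actions are random. It is natural to expect that the training data could make this phase much shorter, since they suggest which actions tell the environments apart.

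In this work we find the rate at which the first resource can be exchanged for the second. With $m$ environments, the rate is poor. Training amounts to learning $r$ coordinates of each environment, for an explicit number $r$. While $r\le m$, the optimal $T_0$ decreases only like $\log(1+m/r)$, and it decreases like $1/r$ only after that. In particular, the amount of data needed *from each environment* to shorten the exploration by more than a constant factor is almost linear in the *number* of environments.

We group the earlier work under three headings.

**Bandits with Latent Environments.** Regret bounds are known for a given Gaussian mixture prior [3] and for given approximate cluster centers [4]. The closest work is that of Mutti and Tamar [5] and Mutti et al. [6], who identify a new task within a separated collection. For known models, [6] characterizes the cost of identification up to logarithmic factors, and it also gives a training routine that estimates the models. Our bounds have no logarithmic slack, and they cover training budgets far too small to estimate the models. To our knowledge, no matching bounds on both resources were known in this setting.

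**Classification from Training Samples.** The trade-off between training and test samples goes back to Gutman [7]. For two hypotheses and passive samples, Gerber and Polyanskiy [8] show that the product of the two sample sizes is the relevant quantity; see also [9]. We find a product law of this kind when $r\ge m$. The logarithmic law for $r<m$ concerns the choice of measurements, which passive samples do not offer.

**Adaptive Sensing and Projections.** For known orthogonal means, our problem is one-sparse adaptive sensing, where adaptivity removes a factor $\log m$ [10], [11]. We show how much training this saving requires when the means must be learned. It is also known that all projections of $m$ independent Gaussian vectors look Gaussian when $m\gg d$ [12]. Our main lemma proves a statement of this type for adaptively learned vectors, with $r$ in place of $d$. It uses the Gaussian smoothing method of PAC-Bayesian analysis [13].

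## II. Problem Formulation

### A. Tasks and Environments

A task has a parameter $\theta\in\mathbb R^d$. In each round the learner plays $x_t$ with $\|x_t\|\le1$ and observes $y_t=x_t^\top\theta+\xi_t$. There are $m\ge2$ environments with unknown means $\mu_1,\dots,\mu_m$.

The learner first plays $N\ge2$ labeled tasks from each environment, for $T$ rounds each. It chooses the order of the tasks, and its actions may depend on everything it has seen. Training incurs no regret. A new task then arrives from an environment $\nu$ that is uniform on $[m]$. The learner explores for $T_0$ rounds and outputs a guess $\hat\nu$. We do not cap $T_0$ at $T$.

### B. Model Assumptions

**Assumption 1.** Given the past and the current parameter, $\xi_t$ is zero-mean and $R$-sub-Gaussian.

**Assumption 2.** A task from environment $i$ has $\theta=\mu_i+z$, where $z$ is drawn independently of the past. The entries of $z$ are i.i.d., zero-mean, bounded and $K$-sub-Gaussian, with a law that may depend on $i$. Moreover, $\|\mu_i-\mu_j\|\ge\gamma$ for all $i\ne j$.

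These are the distributional assumptions of [1], without its bound on $\|\theta\|$ and its small-variance condition. The learner knows $\gamma$, $K$ and $R$.

### C. The Optimal Exploration Length

Let $T_0^\star$ be the least $T_0$ for which some learner has $\mathbb P(\hat\nu\ne\nu)\le\delta$ on every instance. A learner is *blind* if its actions in the new task do not depend on the training data, although its final guess may. MEML-OFUL is blind during its exploration phase. Let $T_0^{\rm bl}$ be the least $T_0$ among blind learners.

Our results use the quantities $\Lambda=\log(m/\delta)$ and
$$v=\frac{\gamma^2}{d},\qquad w=v+\frac{K^2}{N},\qquad r=\min\Big\{d,\frac{NTw}{R^2}\Big\},\qquad \gamma_e^2=\frac{rv^2}{w}.\tag{1}$$
Roughly, $r$ counts the coordinates of an environment that training can resolve, and $\gamma_e$ is the separation that is visible after training. The letters $c,C$ denote positive universal constants that may change between lines, and $\asymp$ denotes equality up to such constants.

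## III. Background on Gaussian Measurements

We use four standard facts.

**F1 (Gaussian posteriors).** Let $g\sim\mathcal N(0,I_d)$ be observed through $\alpha x_t^\top g+\mathcal N(0,1)$, with adaptively chosen $x_t$. Put $V=\alpha^2\sum_t x_tx_t^\top$ and $A=I-(I+V)^{-1}$. The posterior is $\mathcal N(\hat g,I-A)$, where
$$\hat g=\sum_tu_t\zeta_t,\qquad A=\sum_tu_tu_t^\top .$$
Here $u_t$ is determined before the $t$-th answer, and $\zeta_t$ is standard normal given the past. Thus $0\preceq A\preceq I$, $\operatorname{tr}A\le\min\{d,\operatorname{tr}V\}$ and $\mathbb E\|\hat g\|^2=\mathbb E\operatorname{tr}A$. The mutual information between $g$ and the data is at most $\frac12\mathbb E\operatorname{tr}V$. If several independent vectors are queried in an adaptive order, they remain independent given the data, and the posterior formulas hold for each.

**F2 (Method of mixtures, as in [14]).** Let $S=\sum_tu_t\zeta_t$ be any sum of this form. If $B=\sum_tu_tu_t^\top$ always satisfies $B\preceq I$ and $\operatorname{tr}B\le q$, then $\mathbb Ee^{\|S\|^2/4}\le e^{q/2}$. Indeed, integrating $\mathbb Ee^{h^\top S-h^\top Bh/2}=1$ over $h\sim\mathcal N(0,I)$ gives $\mathbb E[\det(I+B)^{-1/2}e^{S^\top(I+B)^{-1}S/2}]=1$.

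**F3 (Random projections [15]).** If $U\in\mathbb R^{k\times d}$ has uniformly random orthonormal rows, then $\mathbb P(\|Ux\|^2<\frac k{2d}\|x\|^2)\le e^{-k/11}$ for every $x$.

**F4 (Testing).** Let $\delta\le1/16$. If $\nu$ can be guessed with error probability at most $2\delta$, then the observations carry at least $\frac14\log m$ nats about $\nu$, by Fano's inequality. If an event has probability at most $2\delta$ under $P$ and at least $1/2$ under $P_0$, then data processing gives $\mathrm{KL}(P_0\|P)\ge\frac12\log\frac1{8\delta}\ge\frac18\log\frac1\delta$.

## IV. Projected Elimination Algorithm

The algorithm trains in a random subspace of dimension about $r$. In the new task, it explores only the span of the environments that are still candidates. As candidates are removed, this span shrinks and measurements become cheaper.

> **Algorithm 1: Projected Elimination**
>
> *Training.*
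> 1. Let $k=\lceil r\rceil$, and draw $U\in\mathbb R^{k\times d}$ with uniformly random orthonormal rows.
> 2. For each environment $i$, form two disjoint batches of $\lfloor N/2\rfloor$ tasks. In each batch, cycle through the rows of $U$ until each has been played $n'=\lfloor\lfloor N/2\rfloor T/k\rfloor$ times. Let $a_i,a_i'\in\mathbb R^k$ be the average rewards of the rows in the two batches.
> 3. Put $h_i=a_i+a_i'$ and define the score $s_i(\vartheta)=\langle a_i,a_i'\rangle-\langle\vartheta,h_i\rangle$.
>
> *New task.* Put $\mathcal S_0=[m]$, $m_0=m$ and $m_j=\lceil2^{-j}\min\{m,k\}\rceil$ for $j\ge1$. For $j=0,1,\dots$, while $m_j>1$:
>
> 4. Choose an orthonormal basis $(f_l)$ of $\operatorname{span}\{h_i:i\in\mathcal S_j\}$. Play each $U^\top f_l$ for
> $$n_j=\Big\lceil\frac{C_1R^2}{\gamma_e^2}\log\frac{2^{j+2}m_j}{\delta\,m_{j+1}}\Big\rceil$$
> rounds, where $C_1$ is a large constant. Let $\bar y_l$ be its average reward.
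> 5. Let $\mathcal S_{j+1}$ consist of the $m_{j+1}$ members of $\mathcal S_j$ with the smallest scores $s_i(\sum_l\bar y_lf_l)$.
>
> Output the remaining environment.

The schedule follows median elimination [16] and its version for linear bandits [17]. Using two batches removes the bias of a squared distance, as in [18]. This matters because the environments may have different variances.

## V. Bounds on the Exploration Length

**Theorem V.1.** *There are universal constants $c_0,C_0>0$ with the following property. Let Assumptions 1 and 2 hold, with $N\ge2$, $\delta\le1/16$, $d\ge33\Lambda$ and $\gamma\le2R$.*

*(a) If $\gamma_e^2\le c_0(v+K^2)\Lambda$, then $T_0^\star=\infty$.*

*(b) If $\gamma_e^2\ge C_0(v+K^2)\Lambda$, then*
$$T_0^\star\asymp\frac{R^2\min\{m,r\}}{\gamma_e^2}\,\log\frac{1+m/r}{\delta},\tag{2}$$
*and Algorithm 1 attains this length.*

*(c) Under the condition of (b),*
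$$T_0^{\rm bl}\asymp\frac{R^2\,r}{\gamma_e^2}\,\log\frac m\delta .\tag{3}$$

The upper bounds hold for each value of $\nu$, and hence for any mixing probabilities. The lower bounds use Gaussian reward noise and means of norm at most $2\gamma$. They hold even if the learner may interleave its training tasks round by round. The proofs are in Appendices A to D.

To read the theorem, fix $\delta$ and suppose that $dK^2\le\gamma^2$ and $m\le d$. Write $n=NT$ and $n_0=dR^2/\gamma^2$. Then $r\asymp\min\{d,n/n_0\}$, and up to constants:

| Training rounds per environment | $T_0^\star$ | $T_0^{\rm bl}$ |
|---|---|---|
| $n\ll n_0\log m$ | $\infty$ | $\infty$ |
| $n_0\log m\ll n\le n_0m$ | $n_0\log(1+mn_0/n)$ | $n_0\log m$ |
| $n_0m\le n\le n_0d$ | $mn_0^2/n$ | $n_0\log m$ |
| $n\ge n_0d$ | $mR^2/\gamma^2$ | $n_0\log m$ |

The main difficulty is the lower bound in the second row. An adaptive learner can study each environment in a different subspace, chosen in the light of all the others. Its estimates are then neither independent nor confined to a common subspace of dimension $r$.

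We show that, when $r\ll m$, the predictive distribution of the new parameter still has a nearly Gaussian characteristic function, even at frequencies chosen from the data (Lemma C.1). We then write a truncated likelihood of the exploration phase as an average of Fourier modes (Lemma C.2). It follows that, for a number of rounds proportional to $\log(m/r)$, the learner does no better than against an unstructured Gaussian parameter.

## VI. Discussion

### A. How far can the exploration of MEML-OFUL be shortened?

For fixed $\delta$, under the conditions of Theorem V.1(b),
$$\frac{T_0^{\rm bl}}{T_0^\star}\asymp\frac{\log m}{\log(1+m/r)}.$$
If $r\le m^{1-a}$ for some $a>0$, no design gains more than a factor $O(1/a)$ over blind exploration. In the setting of the table, an unbounded gain therefore needs $m^{2-o(1)}n_0$ training rounds in total. Classification itself needs only $O(n_0\,m\log m)$.

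For $m=2$ and $K=0$, Theorem V.1 of [1] prescribes a length of order $R\sqrt{d\log(1/\delta)}/\gamma$. By (3), blind exploration needs the *square* of this quantity to guarantee error probability $\delta$ in the worst case, however much training is available. The prescribed length therefore cannot give that guarantee in general.

For long training tasks we have $r=d$. When $d\ge C\Lambda$, the threshold in Theorem V.1 then becomes $\gamma^2\asymp K^2(\Lambda+\sqrt{d\Lambda/N})$. This has the familiar form of the separation threshold for Gaussian mixtures [19], and its second term corresponds to the condition on the number of labeled tasks in [1].

### B. Can the cost be avoided by not classifying?

Not in general. The following family combines informative actions with nearly tied rewarding actions, as in the hard instances of [6].

Take $m=d$, standard Gaussian noise, $T=\lceil d^{3/2}\log d\rceil$ and $\Delta=1/(100\sqrt d)$. Every task of environment $i$ has parameter $(\mu_i,\Delta e_i,-\frac12)\in\mathbb R^{2d+1}$. The unknown $\mu_i$ have norm at most $1/4$ and pairwise distances at least $1/8$. The actions are the *probes* $(x,0,1)$ with $\|x\|\le1$ and the *items* $(0,e_j,0)$. A learner who is told the environment has zero regret. As in [1], the transfer regret is the expected regret over the $T$ rounds of the new task, here with $\nu$ uniform.

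**Proposition VI.1.** *For all large $d$ and all $2\le N\le\sqrt d/\log^2d$, the minimax transfer regret on this family is $\Theta\big(d\log(\sqrt d/N)\big)$.*

Throughout this range, halving the regret requires increasing the number of labeled tasks by far more than a constant factor when $\sqrt d/N$ is large. The proof is in Appendix E.

### C. What is not covered?

The lower bounds apply to any decision sets inside the unit ball, but Algorithm 1 uses the whole ball. We do not give matching bounds for $\gamma\gg R$, where the $\log\log m$ lower bound of adaptive sparse recovery [20] suggests an additional term. Proposition VI.1 concerns one family and is not a formula for the transfer regret in general.

## Appendix A: The Upper Bounds

Assume the condition of Theorem V.1(b), with $C_0$ large. Since $\gamma_e^2\le rv\le\gamma^2\le4R^2$, it implies
$$r\ge C_0\Lambda,\qquad w\le v+K^2\le4R^2/C_0 .$$
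In particular $K\le R$, $k\le2r$ and $r\le4NT/C_0$. Hence $\lfloor N/2\rfloor T\ge k$ and $n'\ge NT/(6k)$.

**Training errors.** Put $e_i=a_i-U\mu_i$ and $e_i'=a_i'-U\mu_i$. Suppose that task $j$ of a batch plays row $l$ exactly $n_{jl}$ times. Then $n_{jl}\le\lceil T/k\rceil$ and $\sum_jn_{jl}=n'$. Fix $u\in\mathbb R^k$. Given $U$ and all earlier batches, the inner product of $u$ with the error of this batch is sub-Gaussian, with variance proxy
$$\frac{R^2\|u\|^2}{n'}+\frac{K^2}{n'^2}\sum_{j,l}u_l^2n_{jl}^2\le\frac{R^2+K^2\lceil T/k\rceil}{n'}\|u\|^2\le30w\|u\|^2 .$$
The last step uses $K\le R$ and $k\le2NTw/R^2$.

**A margin.** Fix $\nu$, write the new parameter as $\theta=\mu_\nu+z$, and put $b_i=U(\mu_i-\mu_\nu)$. By F3, sub-Gaussian tail bounds and $k\ge C_0\Lambda$, each of the following inequalities fails with probability at most $e^{-3\Lambda}$:
$$\|b_i\|^2\ge kv/2\quad(i\ne\nu),\qquad \|e_i\|,\ \|e_i'\|\le C\sqrt{wk},$$
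$$|\langle b_i,e_i\rangle|,\ |\langle b_i,e_i'\rangle|\le C\|b_i\|\sqrt{w\Lambda},\qquad|\langle e_i,e_i'\rangle|\le C\|e_i\|\sqrt{w\Lambda},$$
$$|\langle Uz,h_i-h_\nu\rangle|\le CK\sqrt\Lambda\,\|h_i-h_\nu\| .$$
They hold for all $i$ with probability at least $1-7me^{-3\Lambda}\ge1-\delta/2$. We work on this event.

Let $i\ne\nu$, $D=\|b_i\|$ and $\kappa=v/w\le1$. Then
$$\sqrt{wk}\le\frac{\sqrt2D}{\sqrt\kappa},\qquad\|h_i-h_\nu\|\le\frac{CD}{\sqrt\kappa},\qquad D\sqrt\kappa\ge\frac{\gamma_e}{\sqrt2}.$$
Expanding the scores gives
$$s_i(U\theta)-s_\nu(U\theta)=D^2+\langle b_i,e_i+e_i'\rangle+\langle e_i,e_i'\rangle-\langle e_\nu,e_\nu'\rangle-\langle Uz,h_i-h_\nu\rangle .$$
Each term after the first has absolute value at most
$$C\sqrt{(v+K^2)\Lambda}\,\frac D{\sqrt\kappa}\le CD^2\frac{\sqrt{(v+K^2)\Lambda}}{\gamma_e}\le\frac{CD^2}{\sqrt{C_0}} .$$
For large $C_0$ we conclude that
$$s_i(U\theta)-s_\nu(U\theta)\ge D^2/2\ge c_1\gamma_e\|h_i-h_\nu\|,\tag{4}$$
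where $c_1>0$ is universal.

**Elimination.** Condition on the training data, on $\theta$ and on the stages before $j$, and suppose that $\nu\in\mathcal S_j$. For $i\in\mathcal S_j$, the vector $h_i-h_\nu$ lies in the explored span. The observed score difference therefore equals the left side of (4) plus sub-Gaussian noise with variance proxy $R^2\|h_i-h_\nu\|^2/n_j$. It is nonpositive with probability at most $\exp(-n_jc_1^2\gamma_e^2/(2R^2))$.

Environment $\nu$ is removed only if this happens for at least $m_{j+1}$ indices. Take $C_1=2/c_1^2$. By Markov's inequality, removal has probability at most $2^{-j-2}\delta$. Summing over $j$ bounds the total error probability by $\delta$.

**Length.** Put $k_0=\min\{m,k\}$. Stage $0$ uses at most $k_0$ directions, and $m_0/m_1\le2(1+m/r)$. A stage $j\ge1$ uses at most $m_j\le2^{1-j}k_0$ directions, and $m_j/m_{j+1}\le2$. Rounding $n_j$ up costs only a constant factor, because $\gamma_e\le2R$. Summing over the stages gives the upper bound in (2).

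For (3), run a single stage with $m_1=1$, using the standard basis of $\mathbb R^k$. This learner is blind, and the same analysis applies. ∎

## Appendix B: Reduction to a Gaussian Game

In the *Gaussian game*, $g_1,\dots,g_m$ are independent $\mathcal N(0,I_d)$ vectors. During training, the learner makes $n=NT$ queries to each index, in any adaptive order. A query $(i,x)$ with $\|x\|\le1$ returns $\alpha x^\top g_i+\mathcal N(0,1)$. The learner then makes $T_0$ test queries, which return $\beta x^\top g_\nu+\mathcal N(0,1)$. We set
$$\alpha^2=\frac w{R^2},\qquad\beta^2=\frac{v^2}{wR^2},\qquad \ell=\beta^2T_0=\frac{\gamma_e^2T_0}{rR^2}.$$
Note that $r=\min\{d,n\alpha^2\}$.

**Lemma B.1.** *Let $d\ge33\Lambda$ and $\delta\le1/16$. A learner with error at most $\delta$ on every instance yields a learner for the Gaussian game with error at most $2\delta$. Blindness is preserved.*

*Proof.* Use $\mathcal N(0,R^2)$ reward noise, independent means $\mu_i\sim\mathcal N(0,vI)$, and $z\sim\mathcal N(0,K^2I)$. By chi-square tail bounds, the means are $\gamma$-separated and have norm at most $2\gamma$, except with probability $m^2e^{-d/11}\le\delta/2$. Conditioning the entries of $z$ to lie in a large symmetric interval makes them bounded and keeps them $K$-sub-Gaussian. For a large enough interval, it changes all probabilities by at most $\delta/2$. So the learner has average error at most $2\delta$ in the Gaussian model.

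Write the average of the $N$ training parameters of environment $i$ as $\sqrt w\,g_i$. The $g_i$ are independent standard Gaussian vectors. The deviations of the training parameters from their averages are independent of all the $g_i$ and $\mu_i$. Also, $\mu_i-(v/\sqrt w)g_i$ is independent of $g_i$. The new parameter is therefore
$$\theta=(v/\sqrt w)\,g_\nu+\theta^\circ,\tag{5}$$
where $\theta^\circ$ is a centered isotropic Gaussian vector, independent of $\nu$, the $g_i$ and the deviations. A player of the Gaussian game can draw the deviations and $\theta^\circ$ itself, and then simulate every reward from one query. ∎

From now on, $\mathcal H$ denotes the training history together with the learner's random seed. By F1, given $\mathcal H$ we have $g_i\sim\mathcal N(\hat g_i,I-A_i)$, with
$$0\preceq A_i\preceq I,\qquad\operatorname{tr}A_i\le r,\qquad\mathbb E\|\hat g_i\|^2\le r .$$

## Appendix C: The Lower Bound in the Gaussian Game

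Given $\mathcal H$, the law of $g_\nu$ is $\pi=\frac1m\sum_i\mathcal N(\hat g_i,I-A_i)$. Let $\varphi$ be its characteristic function.

**Lemma C.1.** *Let $1\le r\le m$ and $\varepsilon=(r/m)^{1/4}$. For every random vector $\omega\in\mathbb R^d$, however it depends on $\mathcal H$,*
$$\mathbb E\big|\varphi(\omega)-e^{-\|\omega\|^2/2}\big|\le C\varepsilon\,(1+\mathbb E\|\omega\|^2).$$

*Proof.* The difference is always at most $2$, so we may assume $\varepsilon\le1/4$. On the event $\|\omega\|^2>1/\varepsilon$ it is at most $2\varepsilon\|\omega\|^2$. Replacing $\omega$ by $0$ on that event, we may assume $\|\omega\|^2\le1/\varepsilon$. Define
$$q_i(\omega)=\omega^\top A_i\omega,\qquad G_i(\omega)=e^{\mathrm i\langle\omega,\hat g_i\rangle+q_i(\omega)/2},\qquad F(\omega)=\frac1m\sum_iG_i(\omega)-1 .$$
Then $\varphi(\omega)-e^{-\|\omega\|^2/2}=e^{-\|\omega\|^2/2}F(\omega)$.

*Step 1: a fixed frequency.* Fix $\omega'\in\mathbb R^d$ and $\lambda\in\mathbb C$, and follow $G_i(\omega')$ during training. It starts at $1$. By F1, a query to index $i$ multiplies it by $e^{\mathrm ia\zeta_t+a^2/2}$, where $a=\langle\omega',u_t\rangle$. This factor has conditional mean $1$.

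As a function of $\zeta_t$, the increment of $\operatorname{Re}(\lambda F(\omega'))$ is Lipschitz with constant $|\lambda||a|e^{q/2}/m$. Here $q$ is the updated value of $q_i(\omega')$, which is determined before the answer. A centered $L$-Lipschitz function of a standard normal variable has exponential moment at most $e^{L^2/2}$. Over all queries to $i$, the sum of $a^2e^q$ is at most the final value of $q_ie^{q_i}$. Iterating over the queries gives $\mathbb Ee^{X(\omega',\lambda)}\le1$, where
$$X(\omega',\lambda)=\operatorname{Re}(\lambda F(\omega'))-\frac{|\lambda|^2}{2m^2}\sum_iq_i(\omega')e^{q_i(\omega')} .$$
By the Donsker–Varadhan formula and Jensen's inequality, every fixed prior $\rho_0$ and every random distribution $\rho$ on the parameters satisfy
$$\mathbb E\int X\,d\rho\le\mathbb E\,\mathrm{KL}(\rho\|\rho_0).\tag{6}$$

*Step 2: smoothing.* Put $\sigma^2=\varepsilon^2/r\le1/16$ and $J=\lfloor\|\omega\|^2\rfloor+1$. Let $Z\sim\mathcal N(0,I_d)$ be independent of everything else, and put
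$$Y_i=q_i(\omega+\sigma Z)-q_i(\omega)=2\sigma Z^\top A_i\omega+\sigma^2Z^\top A_iZ .$$
We have $\sigma^2\|\omega\|^2\le\varepsilon$ and $\sigma^2\operatorname{tr}A_i\le\varepsilon^2$. By Cauchy–Schwarz and Gaussian moment formulas,
$$\mathbb E_Ze^{2|Y_i|}\le\big(2e^{32\sigma^2\|\omega\|^2}\big)^{1/2}\det(I-8\sigma^2A_i)^{-1/4}\le C,$$
$$(\mathbb E_ZY_i^2)^{1/2}\le2\varepsilon\|\omega\|+2\varepsilon^2 .$$
Since $q_i(\omega)\le\|\omega\|^2\le J$, it follows that
$$e^{-J}\,\mathbb E_Z\big[q_i(\omega+\sigma Z)e^{q_i(\omega+\sigma Z)}\big]\le C(1+\|\omega\|^2).\tag{7}$$
The inequality $|e^{\mathrm ix+y}-1|\le(|x|+|y|)e^{|y|}$ and Cauchy–Schwarz also give
$$e^{-J/2}\,\mathbb E_Z|G_i(\omega+\sigma Z)-G_i(\omega)|\le C(\sigma\|\hat g_i\|+\varepsilon\|\omega\|+\varepsilon^2).$$
Let $\bar F=\mathbb E_ZF(\omega+\sigma Z)$. Since $\sigma\,\mathbb E\|\hat g_i\|\le\varepsilon$,
$$\mathbb E\big[e^{-J/2}|\bar F-F(\omega)|\big]\le C\varepsilon(1+\mathbb E\|\omega\|^2).\tag{8}$$

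*Step 3: change of measure.* Write $\lambda=\varepsilon m\,s\,e^{-j/2}$, with $s\in\{\pm1,\pm\mathrm i\}$ and an integer $j\ge1$. Under $\rho_0$, take independently $\omega'\sim\mathcal N(0,\sigma^2I)$, a uniform $s$, and $j$ with probability $2^{-j}$. Under $\rho$, take $\omega'\sim\mathcal N(\omega,\sigma^2I)$, $j=J$, and an $s$ with $\operatorname{Re}(s\bar F)\ge|\bar F|/\sqrt2$. Then
$$\mathrm{KL}(\rho\|\rho_0)=\frac{\|\omega\|^2}{2\sigma^2}+(J+2)\log2 .$$
By (6) and (7),
$$\varepsilon m\,\mathbb E\big[e^{-J/2}|\bar F|\big]\le C(\varepsilon^2m+\sigma^{-2})(1+\mathbb E\|\omega\|^2).$$
Our choices give $\sigma^{-2}=\varepsilon^2m$. Divide by $\varepsilon m$, add (8), and use $e^{-\|\omega\|^2/2}\le e^{1/2}e^{-J/2}$. ∎

We now let the learner output a list $\mathcal L\subseteq[m]$ in place of a single guess.

**Lemma C.2.** *If $1\le r\le m$ and $|\mathcal L|\le r$, then $\mathbb P(\nu\in\mathcal L)\le Ce^{\ell}(r/m)^{1/24}$.*

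*Proof.* Given $\mathcal H$, the test policy is deterministic. Let $P_g$ be the law of its answers $y$ when the tested vector is $g$. Let $Q$ be the average of $P_g$ over $g\sim\mathcal N(0,I)$. In this reference model, the posterior of $g$ is $\mathcal N(b,(I+V)^{-1})$, where $b$ and $V$ are functions of $y$ and $\operatorname{tr}V\le\ell$. By F1 and F2,
$$\mathbb E_Q\|b\|^2\le\ell,\qquad\mathbb E_Qe^{\|b\|^2/4}\le e^{\ell/2}.$$
Bayes' rule gives
$$\frac{dP_g}{dQ}(y)=\det(I+V)^{1/2}\exp\Big(\langle b,g\rangle-\tfrac12\|b\|^2-\tfrac12(g-b)^\top V(g-b)\Big).$$

For $\tau\ge0$, define the cutoff $f(s)=1/(1+e^{2(s-\tau)})$. It satisfies $f(s)e^s=\frac12e^\tau\operatorname{sech}(s-\tau)$. Hence
$$\Psi(g,y):=f(\langle b,g\rangle)\frac{dP_g}{dQ}(y)=W(y)\operatorname{sech}(\langle b,g\rangle-\tau)\,e^{-\frac12(g-b)^\top V(g-b)},$$
where $0\le W(y)\le e^{\tau+\ell/2}$. With $f$ evaluated at $\langle b,g_\nu\rangle$, we have
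$$\mathbb P(\nu\in\mathcal L)\le\mathbb E[f\,\mathbf 1\{\nu\in\mathcal L\}]+1-\mathbb E[f].\tag{9}$$

*The first term.* Change measure to $Q$. The list is a function of $(\mathcal H,y)$ and has prior mass at most $r/m$. Since $\Psi\le e^{\tau+\ell/2}$, the first term is at most $(r/m)e^{\tau+\ell/2}$.

*The cutoff in the reference model.* Given $y$, the variable $\langle b,g\rangle$ is Gaussian with mean $\|b\|^2$ and variance at most $\|b\|^2$. Since $1-f(s)\le e^{(s-\tau)/5}$,
$$1-\mathbb E_{\rm ref}[f]\le e^{-\tau/5}\,\mathbb E_Qe^{(1/5+1/50)\|b\|^2}\le e^{-\tau/5+\ell/2}.$$

*Comparison of the two models.* The function $\operatorname{sech}$ is the characteristic function of a centered random variable $\chi$ of variance $1$, whose density is $\frac12\operatorname{sech}(\pi x/2)$. Take $\chi$ and $Z\sim\mathcal N(0,I)$ independent, and put $\omega=\chi b+V^{1/2}Z$. Then
$$\Psi(g,y)=W(y)\,\mathbb E_{\chi,Z}\Big[e^{-\mathrm i\chi\tau-\mathrm i\langle V^{1/2}Z,b\rangle}\,e^{\mathrm i\langle\omega,g\rangle}\Big].$$
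Only the last factor depends on $g$. Given $\mathcal H$, the true expectation of $f$ is $\iint\Psi\,d\pi\,dQ$. The reference expectation is the same integral with $\mathcal N(0,I)$ in place of $\pi$. With $y\sim Q$ we have $\mathbb E\|\omega\|^2\le2\ell$, so Lemma C.1 gives
$$|\mathbb E[f]-\mathbb E_{\rm ref}[f]|\le e^{\tau+\ell/2}\,\mathbb E\big|\varphi(\omega)-e^{-\|\omega\|^2/2}\big|\le Ce^{\tau+\ell/2}\varepsilon(1+2\ell).$$

Choose $e^\tau=\varepsilon^{-5/6}$. The right side of (9) is then at most $C(1+2\ell)e^{\ell/2}\varepsilon^{1/6}\le Ce^\ell(r/m)^{1/24}$. ∎

**Lemma C.3.** *If $\delta\le1/16$, $|\mathcal L|\le m/2$ and $\mathbb P(\nu\notin\mathcal L)\le2\delta$, then $\ell\ge c\min\{1,m/r\}\log(1/\delta)$.*

*Proof.* Let $M$ be the matrix with rows $\hat g_i$. For a fixed unit vector $p\in\mathbb R^m$, F2 applies to $M^\top p$ with $B=\sum_ip_i^2A_i$. It gives $\mathbb Ee^{\|M^\top p\|^2/4}\le e^{r/2}$. Take a $\frac12$-net of the sphere with at most $5^m$ points. By Jensen's inequality,
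$$\mathbb E\|M\|_{\rm op}^2\le16(m\log5+r/2)\le26m+8r .$$

Let $P$ be the true joint law, and let $P_0$ be the law in which all test answers are pure noise. Under $P_0$, the list misses $\nu$ with probability at least $1/2$. Also, given $\mathcal H$, the test queries are independent of $g_\nu$. Therefore
$$\mathrm{KL}(P_0\|P)=\frac{\beta^2}2\sum_t\mathbb E_0(x_t^\top g_\nu)^2\le\frac\ell2\Big(1+\frac{\mathbb E\|M\|_{\rm op}^2}m\Big)\le\ell\Big(14+\frac{4r}m\Big).\tag{10}$$
Now apply F4. ∎

**Proposition C.4.** *Let $r\ge1$, $\delta\le1/16$ and $|\mathcal L|\le\min\{r,m/2\}$. If $\mathbb P(\nu\notin\mathcal L)\le2\delta$, then*
$$\ell\ge c\min\{1,m/r\}\log\frac{1+m/r}\delta .$$

*Proof.* For $m\le r$, this follows from Lemma C.3. For $m>r$, Lemma C.3 gives $\ell\ge c\log(1/\delta)\ge c$, and Lemma C.2 gives $\log(m/r)\le24\ell+C$. Together they give the claim. ∎

## Appendix D: The Lower Bounds of Theorem V.1

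**Part (b).** The condition implies $r\ge1$. Combine Lemma B.1 with Proposition C.4 for lists of size one, and substitute $\ell=\gamma_e^2T_0/(rR^2)$.

**Part (c).** For a blind learner, the test queries under $P_0$ are independent of $g_\nu$. The divergence in (10) is then at most $\ell/2$. Given the seed, the test answers depend on $(\nu,\mathcal H)$ only through $g_\nu$. By F1,
$$I(\nu;y\mid\mathcal H)\le I(g_\nu;y\mid\text{seed})\le\ell/2 .$$
The two statements of F4 now give $\ell\ge c\Lambda$.

**Part (a).** Suppose that some finite $T_0$ suffices, and give the learner $\theta$ itself. By (5), this amounts to observing
$$\tilde\theta=\sqrt\eta\,g_\nu+\sqrt{1-\eta}\,g^\circ,\qquad\eta=\frac{v^2}{w(v+K^2)},$$
where $g^\circ$ is an independent standard Gaussian vector. Since $\eta r=\gamma_e^2/(v+K^2)$, it suffices to prove $\eta r\ge c\Lambda$.

*Case $\eta\le1/2$.* Given $\mathcal H$ and $\nu=i$, the law of $\tilde\theta$ is $\mathcal N(\sqrt\eta\,\hat g_i,I-\eta A_i)$. The two KL divergences between this law and $\mathcal N(0,I)$ sum to at most $\frac\eta2(3\|\hat g_i\|^2+\operatorname{tr}A_i)$, whose expectation is at most $2\eta r$. One of them bounds $I(\nu;\tilde\theta\mid\mathcal H)$. The other is the divergence from a model in which $\tilde\theta$ is independent of $(\nu,\mathcal H)$, where the error is at least $1/2$. Hence F4 gives $2\eta r\ge\Lambda/8$.

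*Case $\eta>1/2$.* It suffices to prove $r\ge c\Lambda$. This holds by assumption if $r=d$, so let $r=n\alpha^2$, and give the learner $g_\nu$ itself. By F1,
$$I(\nu;g_\nu\mid\mathcal H)\le I(g_\nu;\mathcal H\mid\nu)\le r/2 .$$
So F4 gives $r\ge\frac12\log m$.

Next, draw $\nu'$ uniformly from $[m]\setminus\{\nu\}$. Let $P_1$ be the law in which the training queries to $\nu$ and $\nu'$ return pure noise. Under $P_1$, the training queries are independent of $g_\nu$ and $g_{\nu'}$, so $\mathrm{KL}(P_1\|P)\le2n\alpha^2/2=r$. The law of the learner's observations is also unchanged when $\nu$ and $\nu'$ are exchanged, so its error is at least $1/2$. Thus F4 gives $r\ge\frac18\log(1/\delta)$. ∎

## Appendix E: Proof of Proposition VI.1

Apply (1) to the $d$ coordinates of the probes, with $R=1$, $K=0$ and $\gamma=1/8$. Then
$$r=\frac{NT}{64d}\asymp N\sqrt d\log d,\qquad\frac dr\ge32\log d .$$
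In the stated range of $N$, we have $\log(d/r)\asymp\log(\sqrt d/N)$. A probe has regret between $1/4$ and $1$, and a wrong item has regret $\Delta$.

*Upper bound.* Run Algorithm 1 on the probes with $\delta=1/\log d$, and then play item $\hat\nu$. Theorem V.1(b) applies for large $d$. The regret is at most
$$Cd\log\frac{1+d/r}\delta+\delta\Delta T=O(d\log(d/r)).$$

*Lower bound.* Draw $\mu_i\sim\mathcal N(0,vI)$ independently. As in Lemma B.1, the resulting instance belongs to the family with probability $1-o(1)$. Put $T_0=\lfloor cd\log(d/r)\rfloor$, with $c$ small. Let $\mathcal E$ be the event that, in the new task, item $\nu$ is played more than $T/r$ times before probe number $T_0+1$ is made.

We simulate the bandit algorithm in the Gaussian game. In training, the rewards of items have a known law and can be generated directly. In the new task, we answer probes by test queries and answer items by pure noise, stopping before probe number $T_0+1$. We output the list of items played more than $T/r$ times. This list has at most $r\le m/2$ members. By Proposition C.4 with $\delta=1/16$, the event $\mathcal E$ fails in the simulation with probability more than $1/8$.

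The real and simulated processes differ only in the rewards of item $\nu$. The event $\mathcal E$ is decided after at most $T/r$ of these rewards have been seen. By Pinsker's inequality, its probabilities in the two processes differ by at most $\sqrt{T\Delta^2/(4r)}<0.03$. So, for large $d$, with probability at least $1/16$ the instance belongs to the family and $\mathcal E$ fails in the real process.

When $\mathcal E$ fails, the algorithm either makes more than $T_0$ probes or plays item $\nu$ at most $T/2$ times. Its regret is then at least $\min\{T_0/4,\Delta T/2\}$. Since $\Delta T\ge d\log d/100$, some instance of the family has transfer regret $\Omega(d\log(d/r))$. ∎
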